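# A non-Hermiticity gap for chiral matrix models that keep their real orthogonal polynomials

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Gaussian chiral matrix model is solvable at non-zero chemical potential because its Laguerre polynomials stay orthogonal in the complex plane. We ask how far this mechanism extends to the weights $x^ae^{-NV(x)}$ on the half-line, with $a>-1$ and $V$ a polynomial of degree at least two. For large $N$, a measure on a fixed disc that keeps the polynomials of degree up to $N$ orthogonal is either real or reaches a distance from the real axis that is bounded below independently of $N$. A corresponding gap holds under Gaussian tail bounds and excludes weak non-Hermiticity. Conversely, if $V(x^2)$ has positive second derivative, we construct for all large $N$ a positive weight on a fixed annulus that keeps these polynomials exactly orthogonal. For such potentials the order of the lower bound is therefore optimal.

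---

Many exact results on complex eigenvalues rest on one fact: some polynomials are orthogonal both on the real line and in the plane. For the Hermite polynomials this was found in [1]. It made it possible to follow the elliptic Ginibre ensemble into the regime of weak non-Hermiticity, where the imaginary parts are of order $1/N$ [2].

Akemann [3] introduced a chiral counterpart, built on Laguerre polynomials, as a model of the QCD Dirac operator with chemical potential. The weight that makes Laguerre orthogonality exact contains a Bessel function [4], and the weight of [3] is its large-argument form [5]. Only the Gaussian case was solved in [3]. The same correlations were expected for more general weights, by analogy with the polynomial potentials of the real theory [6]. An asymptotic argument for non-chiral models followed in [7].

Less is known about exact orthogonality. Akemann, Nagao, Parra and Vernizzi [8] showed that the Gegenbauer and some Jacobi polynomials are orthogonal on weighted ellipses. In the other direction, a three-term recurrence on an unweighted domain with regular boundary forces the domain to be an ellipse [9]. The first result concerns classical polynomials and the second concerns area measure. Neither decides whether a suitable weight, chosen anew for each $N$, can carry the polynomials of a non-Gaussian model into the plane.

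Here we show that this is impossible at weak non-Hermiticity, for every non-Gaussian polynomial potential and every planar weight obeying the tail bounds stated below. For convex potentials we show that it is possible at strong non-Hermiticity. These statements concern exact solvability at finite $N$. They do not contradict universality of the limiting correlations.

We first define the model. Let $a>-1$ and
$$V(x)=\sum_{i=1}^d \frac{g_i}{i}x^i,\qquad g_i\in\mathbb R,\quad g_d>0,\quad d\ge2 .$$
In QCD, $a$ is the number of massless flavors plus the topological charge. The real theory has the normalized average
$$\langle f\rangle_0=\frac1Z\int_0^\infty f(x)\,x^ae^{-NV(x)}dx .$$
Its monic orthogonal polynomials $P_n$ have squared norms $h_n^0=\beta_1\cdots\beta_n$, where
$$xP_n=P_{n+1}+b_nP_n+\beta_nP_{n-1},\qquad \beta_0=0. \tag{1}$$
We put $p_n=P_n/\sqrt{h_n^0}$.

For a complex Dirac eigenvalue $z$, write $u=z^2$ and $y=\operatorname{Im}u$. Let $\sigma$ be a probability measure in the $u$-plane with finite moments, and let $\langle\cdot\rangle$ be its average. We say that $\sigma$ *preserves the polynomials* if
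$$\langle P_j(u)P_k(\bar u)\rangle=h_j\delta_{jk},\qquad h_j>0,\qquad 0\le j,k\le N. \tag{2}$$
The norms $h_j$ are free, and $\sigma$ may depend on $N$ in any way. The ensemble $\prod_{j<k}|u_j-u_k|^2\prod_{j=1}^N d\sigma(u_j)$ is then determinantal, with kernel $\sum_{n<N}P_n(u)P_n(\bar u')/h_n$. We measure its non-Hermiticity by
$$Y_N=\mathbb E\sum_{j=1}^N(\operatorname{Im}u_j)^2=\sum_{n<N}\frac{\langle y^2|P_n|^2\rangle}{h_n}. \tag{3}$$
Throughout, $N$ is sufficiently large in terms of $V$ and $a$. The letters $C,c$ denote positive constants that depend only on $V$ and $a$ unless stated otherwise.

Two elementary estimates at finite $N$ will be needed. Put $U(x)=V(x^2)$. The monic orthogonal polynomials for $|x|^{2a+1}e^{-NU(x)}$ on $\mathbb R$ obey $xS_n=S_{n+1}+r_nS_{n-1}$ with $r_0=0$. Since $S_{2n}(x)=P_n(x^2)$,
$$b_n=r_{2n}+r_{2n+1},\qquad \beta_n=r_{2n}r_{2n-1}. \tag{4}$$
Under the probability density proportional to $S_n^2|x|^{2a+1}e^{-NU}$, the mean of $x^2$ is $r_n+r_{n+1}$. Integration by parts shows that the mean of $xU'$ is $(2n+2a+2)/N$. As $xU'\ge x^2-C$, we get $r_n\le C$ for $n\le4N$.

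Write $\|f\|_1$ for the sum of the moduli of the coefficients of $f$. For $n\le N$ we then have
$$b_n,\beta_n\le C,\qquad h_n^0\ge C^{-N},\qquad \|p_n\|_1\le C^N. \tag{5}$$
The second bound follows from $Z\le C^N$ and from $\int_1^2P^2dx\ge C^{-n}$, valid for every monic $P$ of degree $n$. The third then follows from (1).

The other estimate is that (2) implies
$$h_n\ge h_n^0\qquad(n<N). \tag{6}$$
To see this, put $k_n=h_n/h_{n-1}$. For $n\le N-2$, apply Bessel's inequality in $L^2(\sigma)$ to $\bar uP_n$ and the vectors $P_{n-1},P_n,P_{n+1}$. Using $|\bar uP_n|=|uP_n|$ and (1), it reads
$$k_{n+1}-\beta_{n+1}^2/k_{n+1}\ \ge\ k_n-\beta_n^2/k_n ,$$
with right side $0$ when $n=0$. Hence $k_n\ge\beta_n$ for $1\le n<N$, which gives (6).

We now consider weak non-Hermiticity. Our first main result bounds the second moment of $y$ by a moment whose order is proportional to $N$.

**Theorem 1.** *Let $m=\lfloor (N-2)/(d+2)\rfloor$. For large $N$, every $\sigma$ that preserves the polynomials satisfies*
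$$\langle y^2\rangle\le C^N\big\langle |y|^{m+2}(1+|u|)^N\big\rangle . \tag{7}$$
*This has two consequences.*

*(i) If $\sigma$ is supported in $|u|\le R$ but not in $\mathbb R$, its support contains a point with*
$$|\operatorname{Im}u|\ge c\,(1+R)^{-d-3}.$$

*(ii) Suppose that, for some $A>0$ and $0<\varepsilon\le1$,*
$$\Big\langle\exp\Big[\frac NA\Big(|z|^2+\frac{(\operatorname{Im}z)^2}{\varepsilon}\Big)\Big]\Big\rangle\le e^{AN}. \tag{8}$$
*Then $Y_N\le(C_A\,\varepsilon^{1/(4d+12)})^N$, where $C_A$ depends only on $V,a,A$. In particular, $Y_N\le e^{-N}$ whenever $\varepsilon\le\varepsilon_0(V,a,A)$.*

In the weak limit the Gaussian models [3,4] satisfy (8) with $\varepsilon=1-\tau=O(1/N)$, where $\tau$ is their non-Hermiticity parameter. For $d\ge2$, part (ii) says that any such weight obeying (2) leaves the $u_j$ exponentially close to the real axis. The same holds in every intermediate regime $\varepsilon\to0$.

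The proof expands about the real axis, in the spirit of the analysis of product formulas in [10]. The obstruction comes from a second solution of the recursion for the moments. Such solutions are familiar from integrals over complex contours [11].

*Proof. Step 1: an exact identity.* Define a linear map $H$ on polynomials of degree at most $N$ by $HP_n=(h_n/h_n^0)P_n$. Equation (2) says that $\langle f(u)g(\bar u)\rangle=\langle f\,Hg\rangle_0$. Therefore, if $\deg f+k\le N$,
$$\langle f(u)(\bar u-u)^k\rangle=\langle fR_k\rangle_0,\qquad R_k=\sum_{j=0}^k\binom kj(-x)^{k-j}Hx^j . \tag{9}$$
The polynomial $R_k$ has degree at most $k$.

From $-4\langle y^2\rangle=\langle(P_1(\bar u)-P_1(u))^2\rangle=2\beta_1-2h_1$ we find $R_1=2\langle y^2\rangle P_1/\beta_1$. Let $f$ be real with $\deg f<N$. Subtracting (9) with $k=1$ from its complex conjugate gives
$$\big\langle(\bar u-u)\big(f(\bar u)-f(u)\big)\big\rangle=-\frac{4\langle y^2\rangle}{\beta_1}\langle fP_1\rangle_0 .$$
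Expand $f(\bar u)$ about $u$ to order $m$ and apply (9) to each term:
$$-\frac{4\langle y^2\rangle}{\beta_1}\langle fP_1\rangle_0=\sum_{k=1}^m\frac{\langle f^{(k)}R_{k+1}\rangle_0}{k!}+\mathcal E . \tag{10}$$
On the segment from $u$ to $\bar u$ we have $|f^{(m+1)}|/(m+1)!\le2^N\|f\|_1(1+|u|)^N$. Hence
$$|\mathcal E|\le 2^N\|f\|_1\big\langle|2y|^{m+2}(1+|u|)^N\big\rangle .$$
We will choose $f$ so that the sum in (10) vanishes, whatever the $R_k$ are.

*Step 2: a second moment functional.* Let $\mathcal D=\partial_x+a/x-NV'$. We construct a real linear functional $\Lambda$ on Laurent polynomials such that, with $\Lambda_j=\Lambda(x^j)$,
$$\Lambda\circ\mathcal D=0,\qquad \Lambda(P_1)=1,\qquad |\Lambda_j|\le C^N\quad(|j|\le N). \tag{11}$$
The first condition is the recursion
$$(j+a)\Lambda_{j-1}=N\sum_{i=1}^dg_i\Lambda_{j+i-1},\qquad j\in\mathbb Z. \tag{12}$$
Choose $\Lambda_j=\delta_{j1}$ for $0\le j\le d-1$, so that $\Lambda(P_1)=1$. This choice requires $d\ge2$ and is what fails in the Gaussian model.

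The equations with $j\ge1$ determine the higher moments. Each of the first $N$ steps enlarges the maximum modulus by at most a factor $C$.

If $a$ is not an integer, the equations with $j\le0$ determine the negative moments. Since $|j+a|\ge c(|j|+1)$ for $j\ne-a$, the first $N$ steps cost at most a factor $(CN)^N/N!\le e^{CN}$.

If $a$ is an integer, first compute $\Lambda_j$ for $j\ge-a$ in the same way. Let $s$ be the resulting right side of (12) at $j=-a$, which ought to vanish. The numbers
$$I_j=\int_0^\infty x^{j+a}e^{-NV}dx,\qquad j\ge-a,$$
solve (12) for $j>-a$. At $j=-a$ they give the right side $\int_0^\infty NV'e^{-NV}dx=1$. They also annihilate $P_1$, and $I_j\le C^N$ for $j\le N$. Replace $\Lambda_j$ by $\Lambda_j-sI_j$, put $\Lambda_{-a-1}=0$, and continue downwards. This proves (11) in all cases.

*Step 3: the test polynomial.* Put $n=m(d+1)+1$ and
$$f(x)=x^m\sum_{j=0}^{n}\Lambda(x^{-m}p_j)\,p_j(x).$$
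Then $\deg f\le m(d+2)+1<N$, and $\|f\|_1\le C^N$ by (5) and (11). Orthonormality gives $\langle fg\rangle_0=\Lambda(g)$ for every $g$ in the span of $x^{-m},\dots,x^{md+1}$. In particular $\langle fP_1\rangle_0=1$.

For $1\le k\le m$, the Laurent polynomial $\mathcal D^kR_{k+1}$ lies in this span. Integrating by parts $k$ times, we obtain
$$\langle f^{(k)}R_{k+1}\rangle_0=(-1)^k\langle f\,\mathcal D^kR_{k+1}\rangle_0=(-1)^k\Lambda(\mathcal D^kR_{k+1})=0 .$$
The boundary terms at the origin are $O(x^{m-k+1+a})$ and vanish. Now (10) and $\beta_1\le C$ give (7).

*Step 4: the consequences.* For large $N$ we have $m\ge N/(d+3)$. In case (i), let $\delta$ be the maximum of $|y|$ on the support. Dividing (7) by $\langle y^2\rangle>0$ gives $1\le C^N(1+R)^N\delta^m$, which is the claim.

In case (ii), put $X=|z|^2+(\operatorname{Im}z)^2/\varepsilon$. Then $|u|\le X$ and $|y|\le2|z||\operatorname{Im}z|\le\sqrt\varepsilon X$. Condition (8) implies $\langle(1+X)^{5N}\rangle\le C_A^N$. Thus (7) gives $\langle y^2\rangle\le C_A^N\varepsilon^{m/2}$. By (3), (5), (6) and Cauchy–Schwarz,
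$$Y_N\le C^N\langle y^2(1+|u|)^{2N}\rangle\le C^N\langle y^2\rangle^{1/2}\langle(1+X)^{5N}\rangle^{1/2},$$
which proves (ii). ∎

The following example shows why the potential was taken to be a polynomial. It uses Meixner–Pollaczek polynomials, whose relation to orthogonality in a strip was studied in [12]. Let $X_\lambda$ have density proportional to $|\Gamma((\lambda+ix)/2)|^2$, so that $\mathbb Ee^{sX_\lambda}=(\cos s)^{-\lambda}$. Let $W=X_{\lambda+1}\pm i$, with an independent fair sign. With $T=\tan s\tan t$,
$$(\cos s\cos t)^\lambda\,\mathbb Ee^{(s+t)X_\lambda}=\frac1{(1-T)^{\lambda}},\qquad(\cos s\cos t)^\lambda\,\mathbb Ee^{sW+t\bar W}=\frac{1+T}{(1-T)^{\lambda+1}} .$$
Both sides depend only on $T$. The coefficients of $(\cos s)^\lambda e^{sx}$ in powers of $\tan s$ are therefore orthogonal polynomials for both laws.

Take $\lambda=N$ and $z=W/N$, and keep the even polynomials. The real model is then chiral with $a=-\frac12$. Its real-analytic potential $U_N(x)$, normalized by $U_N(0)=0$, tends to $x\arctan x-\frac12\log(1+x^2)$. Its polynomials are preserved on the two lines $\operatorname{Im}z=\pm1/N$.

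We turn to strong non-Hermiticity. Theorem 1 leaves open whether any non-real solution of (2) exists on a fixed disc. Our second main result shows that one does.

**Theorem 2.** *Assume in addition that $U(x)=V(x^2)$ satisfies $U''>0$ on $\mathbb R$. There are positive constants $\kappa,L,R_-<R_+$, depending only on $V$ and $a$, with the following property. For all large $N$, some strictly positive probability density on $R_-\le|u|\le R_+$ preserves the polynomials, with*
$$h_n=L^{2n}e^{\kappa n^2/N}\qquad\text{and}\qquad Y_N\ge N .$$

The hypothesis holds, for instance, if $g_1>0$ and all $g_i\ge0$. The couplings need not be small. The density satisfies (8) with $\varepsilon=1$ and a fixed $A$. Thus the order $N^0$ is optimal in both (i) and (ii).

Convexity is used only in the next lemma. Its proof combines the convexity of the string equation, exploited in [13], with an iteration on shrinking domains [14] and an exponential weighting [15].

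**Lemma.** *Under the hypothesis of Theorem 2 there are functions $b(s),\beta(s)$, depending on $N$, with $b(n/N)=b_n$ and $\beta(n/N)=\beta_n$ for $0\le n\le N$. They are analytic and bounded by $C$ on a fixed complex neighborhood of $[0,1]$, and real for real $s$.*

*Proof. Step 1: the string equation.* Put $\alpha_n=\sqrt{r_n}$ for $n\geq1$ and $\alpha_n=0$ otherwise. Let $J$ be the symmetric Jacobi matrix with zero diagonal and $J_{n,n-1}=\alpha_n$, and put $G_n(\alpha)=U'(J)_{n,n-1}$. Expanding in lattice paths shows that $G_n=\alpha_nF(r_{n-d},\dots,r_{n+d})$ for a fixed polynomial $F$. The derivative of $S_nS_{n-1}|x|^{2a+1}e^{-NU}$ has integral zero, which gives
$$r_nF(r_{n-d},\dots,r_{n+d})=t_n:=\frac{n+(2a+1)\mathbf 1_{n\text{ odd}}}{N},\qquad n\ge1. \tag{13}$$

Since $U$ is a polynomial, $U''\ge c_0>0$. Hence $\operatorname{tr}U(J)-\frac{c_0}2\operatorname{tr}J^2$ is convex for finite truncations of $J$. As $2G_n=\partial\operatorname{tr}U(J)/\partial\alpha_n$, the banded symmetric matrix $\partial G=(\partial G_n/\partial\alpha_k)$ satisfies $\partial G\ge c_0$ at every bounded real sequence $\alpha$.

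At a constant sequence $r_n=r$, the matrix $\partial G$ is Toeplitz, with symbol $\lambda(\theta)\ge c_0$. Integrating along constant sequences gives $F(r,\dots,r)\ge c_0$. Let $\Phi:\mathbb C^2\to\mathbb C^2$ be the left side of (13) restricted to sequences of period two. For $r\ge0$, its Jacobian at $(r,r)$ has eigenvalues $\frac12(F+\lambda(0))$ and $\frac12(F+\lambda(\pi))$, both at least $c_0$.

Consequently $rF(r,\dots,r)=t$ has an analytic solution $r(t)$, with $r(0)=0$, on some $\eta$-neighborhood of $[0,3]$. We take $\eta$ so small that $r$, $r'$ and $\Phi'(r(t),r(t))^{-1}$ are bounded there.

*Step 2: an approximate solution.* For a pair of functions $\mathbf r=(r^0,r^1)$, with upper indices read modulo 2, put
$$\Phi_N(\mathbf r)^i(t)=r^i(t)\,F\big((r^{i+j}(t+j/N))_{|j|\le d}\big),$$
$$\mathcal T\mathbf r=\mathbf r-\Phi'(r(t),r(t))^{-1}\Big[\Phi_N(\mathbf r)-\big(t,\ t+\tfrac{2a+1}N\big)\Big].$$
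The pair $\mathbf r_*=(r(t),r(t))$ satisfies $\mathcal T\mathbf r_*-\mathbf r_*=O(1/N)$.

Let $D_k$ be the $(\eta-k\ell/N)$-neighborhood of $[0,3]$, where $\ell\ge2d$. If $g$ is analytic on $D_k$, Cauchy's estimate gives
$$|g(t+j/N)-g(t)|\le \frac{2d}{\ell}\sup_{D_k}|g|\qquad(t\in D_{k+1},\ |j|\le d).$$
For pairs within $\delta\le1$ of $\mathbf r_*$ on $D_k$, it follows that
$$\sup_{D_{k+1}}|\mathcal T\mathbf r-\mathcal T\mathbf r'|\le C\Big(\delta+\frac1N+\frac1\ell\Big)\sup_{D_k}|\mathbf r-\mathbf r'| .$$
Fix $\delta$ and $\ell$ so that the factor is at most $\frac12$ for large $N$. Iterate $\lfloor\eta N/2\ell\rfloor-1$ times, starting from $\mathbf r_*$.

The successive differences decrease geometrically. We obtain a pair $\mathbf r=\mathbf r_*+O(1/N)$, real for real $t$, for which the square bracket is $O(e^{-c_1N})$ on the $\eta/2$-neighborhood of $[0,3]$.

*Step 3: comparison with the true solution.* Put $\tilde r_n=r^n(n/N)$. Along this sequence $c_0/2\le F\le C$. Hence $\tilde r_0=O(e^{-c_1N})$, and $\tilde r_n\ge c/N$ for $1\le n\le3N+d$.

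Replace $\tilde r_0$ by $0$. Entries with negative index then drop out of (13), and we set them to $0$ as well. With $\tilde\alpha_n=\sqrt{\tilde r_n}$,
$$G_n(\tilde\alpha)-t_n/\tilde\alpha_n=O(\sqrt N e^{-c_1N}),\qquad 1\le n\le 3N,$$
while $G_n(\alpha)-t_n/\alpha_n=0$. Put $\Delta=\alpha-\tilde\alpha$ and consider the $3N\times3N$ matrix
$$B=\int_0^1\partial G(\tilde\alpha+s\Delta)\,ds+\operatorname{diag}\big(t_n/(\alpha_n\tilde\alpha_n)\big).$$
The entries of $B\Delta$ are $O(\sqrt Ne^{-c_1N})$, except for the last $d$, which are $O(1)$.

The matrix $B\ge c_0$ is banded and has bounded off-diagonal entries. For small fixed $c_2<c_1/3$, conjugation by $\operatorname{diag}(e^{-c_2n})$ therefore changes it by at most $c_0/2$ in norm. Inverting the conjugated matrix gives $e^{-c_2n}|\Delta_n|\le Ce^{-3c_2N}$. Thus $r_n-\tilde r_n=O(e^{-c_2N})$ for $n\le2N+1$.

By (4), the functions $r^0(2s)+r^1(2s+1/N)$ and $r^0(2s)\,r^1(2s-1/N)$ reproduce $b_n$ and $\beta_n$ at $s=n/N$, for $0\le n\le N$, up to errors $e_n=O(e^{-c_2N})$. Remove these errors with the function
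$$\sum_{n=0}^Ne_n\frac{\sin\pi(Ns-n)}{\pi(Ns-n)},$$
which is bounded for $|\operatorname{Im}s|\le c_2/2\pi$. ∎

*Proof of Theorem 2.* Write $\mathcal R_k$ for the rectangle $-k\rho\le\operatorname{Re}s\le1+k\rho$, $|\operatorname{Im}s|\le k\rho$. Fix $\rho\le\frac12$ so that the Lemma applies on $\mathcal R_7$. We shall choose $\kappa\ge 7/\rho^2$ first, then $L$, and finally let $N$ be large.

Expand $u^j=\sum_l\gamma_{jl}P_l(u)$, with $\gamma_{jl}=0$ unless $0\le l\le j$. By (1), for $j\ge1$ and $l\ge0$,
$$\gamma_{jl}=\gamma_{j-1,l-1}+b_l\gamma_{j-1,l}+\beta_{l+1}\gamma_{j-1,l+1}. \tag{14}$$
In particular $|\gamma_{jl}|\le C^N$ for $j\le N$. In the variable $\zeta=u/L$, the required orthogonality is equivalent to
$$\langle\zeta^j\bar\zeta^k\rangle=\sum_l L^{2l-j-k}e^{\kappa l^2/N}\gamma_{jl}\gamma_{kl},\qquad 0\le j,k\le N. \tag{15}$$

*Step 1: continuing $\gamma_{jl}$ to complex $l$.* Put $M=\lfloor\rho N\rfloor$ and $v_0=1$, and define
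$$v_{k+1}(s,w)=\frac1{1-wb(s)-w^2\beta(s+\frac1N)\,v_k(s+\frac1N,w)} .$$
For a small fixed $w_0$, the function $v=v_M$ is analytic near $\mathcal R_5\times\{|w|\le w_0\}$, and $|v-1|\le C|w|\le\frac12$. By induction, $v_{k+1}-v_k$ is divisible by $w^{2k+1}$.

We sum $\log v$ by a contour formula of Abel–Plana type (compare [16]). For $s\in\mathcal R_4$ put
$$\Sigma(s,w)=\frac N{2i}\int_{-5i\rho}^{5i\rho}\cot\big(\pi N(\xi-s)\big)\log v(\xi,w)\,d\xi .$$
The path follows the bottom edge of $\mathcal R_5$, rises along $\operatorname{Re}\xi=\operatorname{Re}s+1/(2N)$, and returns along the top edge. The cotangent has modulus at most 2 on this path. The function $\Sigma$ is analytic and is real for real $s,w$. The residue theorem gives $\Sigma(s,w)-\Sigma(s-\frac1N,w)=\log v(s,w)$.

Define
$$q(s,w)=e^{\Sigma(s,w)-\Sigma(-1/N,w)}=\sum_{n\ge0}c_n(s)w^n .$$
After decreasing $w_0$, we have on $\mathcal R_4$
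$$|\log q|\le CN|w|\le N,\qquad |c_n(s)|\le e^Nw_0^{-n}. \tag{16}$$
Moreover $q(-\frac1N,w)=1$, and modulo $w^{M+1}$,
$$q(s-\tfrac1N)\equiv\big(1-wb(s)\big)q(s)-w^2\beta(s+\tfrac1N)\,q(s+\tfrac1N). \tag{17}$$
We claim that for integers $j,l$,
$$c_{j-l}(l/N)=\gamma_{jl}\qquad(0\le j\le N,\ \ 0\le j-l\le M). \tag{18}$$
For $l<0$, use $\beta(0)=0$ and downward induction in (17). This shows that $q(l/N,w)$ is congruent to a polynomial of degree less than $-l$, so both sides of (18) vanish. For $l\ge0$, the coefficient of $w^{j-l}$ in (17) is exactly the recursion (14). The claim follows by induction on $j$, starting from $c_0=1$.

*Step 2: a positive approximate weight.* Write $u=Le^{\kappa t+i\theta}$, with $-2\rho\le t\le1+2\rho$. This is our annulus, and $|u|\ge Le^{-\kappa}$ on it. With respect to $dt\,d\theta/2\pi$, consider the density
$$\omega(t,\theta)=\frac{\kappa N}{\pi}\int_{-\rho}^{\rho}e^{-\kappa N(t^2+x^2)}\,q(t+ix,1/u)\,q(t+ix,1/\bar u)\,dx . \tag{19}$$
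We show that, for large $L$ and $N$,
$$\omega(t,\theta)\ge e^{-N}e^{-\kappa Nt^2}. \tag{20}$$

Write $q(s,1/u)q(s,1/\bar u)=e^{N\phi(s)}$. The function $\phi$ is real for real $s$, so $\omega$ is real. By (16) and Cauchy's estimate, $\phi$ and its first three derivatives have modulus at most $\rho^2/10$ on $\mathcal R_3$ once $L$ is large.

The function $\Psi(s)=\kappa(s-t)^2+\phi(s)$ then has a real critical point $s_*$ with $|s_*-t|\le\rho/10$ and $\Psi(s_*)\ge-\frac1{10}$. In the integral $\int_{-\rho}^\rho e^{N\Psi(t+ix)}dx$, move the segment to $\operatorname{Re}s=s_*$. On the two connecting pieces, $\operatorname{Re}\Psi\le-\kappa\rho^2/2\le-3$. On the new segment, $\operatorname{Re}\Psi(s_*+ix)\le\Psi(s_*)-\kappa x^2/2$. Laplace's method gives the value
$$(1+o(1))\sqrt{\frac{2\pi}{N\Psi''(s_*)}}\;e^{N\Psi(s_*)},$$
uniformly in $t$ and $\theta$. This proves (20).

*Step 3: its moments.* Insert the power series of $q$ into (19) and integrate over $\theta$. The moment of $\zeta^j\bar\zeta^k$ becomes $\sum_{l\le\min(j,k)}T_l$, where
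$$T_l=L^{2l-j-k}e^{\kappa l^2/N}\,\frac{\kappa N}\pi\int_D e^{-\kappa N|s-l/N|^2}c_{j-l}(s)\,c_{k-l}(s)\,d^2s$$
and $D=[-2\rho,1+2\rho]\times[-\rho,\rho]$. We compare this with (15) term by term. Put $n=j+k-2l\ge0$.

If $n>M$, then (16) and $|t|\le2$ give
$$|T_l|\le e^{(2+4\kappa)N}\big(e^{2\kappa}/(w_0L)\big)^n .$$
The corresponding term of (15) has modulus at most $C^Ne^{\kappa N}L^{-n}$. Since $n>\rho N$, all these terms together contribute at most $e^{-\kappa N}$ when $L$ is large.

If $n\le M$, the disc of radius $\rho$ about $l/N$ lies in $D$. The Gaussian has mass $e^{-\kappa\rho^2N}$ outside this disc. By the mean value property and (18), $T_l$ differs from the corresponding term of (15) by at most
$$2e^{2N-\kappa\rho^2N}(w_0L)^{-n}e^{\kappa l^2/N}.$$
Also $l^2/N\le(j+k)^2/4N+n$. For $w_0L\ge2e^\kappa$, the total error $E_{jk}$ in (15) therefore satisfies
$$|E_{jk}|\le5\,e^{2N-\kappa\rho^2N}\,e^{\kappa(j+k)^2/4N}. \tag{21}$$

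*Step 4: removing the error.* There is an absolute constant $C_0\ge1$ such that every $Q=\sum_{j,k\le N}Q_{jk}\zeta^j\bar\zeta^k$ obeys
$$|Q_{jk}|\le C_0^N\int_0^1\!\!\int_0^{2\pi}|Q(e^{x+i\theta})|\,\frac{d\theta}{2\pi}\,dx .$$
Indeed, each Fourier coefficient in $\theta$ is a polynomial of degree at most $2N$ in $e^x$. Expanding it in the Legendre polynomials of $[1,e]$ gives the bound.

Apply this to $Q(e^{\kappa t_0}\zeta)$ with $t_0=(j+k)/2N\in[0,1]$. The range $t_0\le t\le t_0+1/\kappa$ lies in the annulus, and there $\kappa Nt^2\le\kappa Nt_0^2+3N$. Hence
$$|Q_{jk}|\,e^{\kappa(j+k)^2/4N}\le\kappa(e^3C_0)^N\,\|Q\|,\qquad \|Q\|:=\int|Q|\,e^{-\kappa Nt^2}\,\frac{dt\,d\theta}{2\pi}.$$
Now choose $\kappa=(7+\log C_0)/\rho^2$. By (21), the functional $Q\mapsto\sum Q_{jk}E_{jk}$ has norm at most $5\kappa(N+1)^2e^{-2N}\le\frac12e^{-N}$.

By the Hahn–Banach theorem, this functional is given by integration against $\chi e^{-\kappa Nt^2}$ for some function $\chi$ with $|\chi|\le\frac12e^{-N}$. Since $E_{kj}=\overline{E_{jk}}$, we may replace $\chi$ by its real part. The density $\omega-\chi e^{-\kappa Nt^2}$ is strictly positive by (20) and satisfies (15) exactly. The case $j=k=0$ shows that its mass is one.

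Finally, for $n\le N-2$, equations (1) and (2) give
$$\langle u^2|P_n|^2\rangle/h_n=b_n^2+\beta_n+\beta_{n+1}\le C .$$
As $2y^2=|u|^2-\operatorname{Re}u^2$, each of these terms in (3) is at least $\frac12(L^2e^{-2\kappa}-C)$. So $Y_N\ge N$ for large $L$. ∎

To summarize, the route to an exact solution proposed in [3] cannot reach weak non-Hermiticity for any non-Gaussian polynomial potential, as long as the planar weight has fixed bounded support or obeys (8). For convex potentials the route does work at strong non-Hermiticity. There the kernel consists of the real polynomials with explicit norms, and the weight is (19) plus a correction whose existence we have proved. The sharp size of the gap, and existence for non-convex potentials, are not settled here.
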